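# Proper Learning of k-term DNF Formulas from an Optimal Number of Satisfying Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liśkiewicz, Lutter, and Reischuk showed that, for fixed $k$, the class of $k$-term DNF formulas can be learned properly from positive samples, without false positives and with small relative error, under $q$-bounded distributions. Their learner takes about $n^{k+1}$ samples, and its time bound is $n^{2^k+O(k)}$. They asked whether log-term DNF formulas can be learned from fewer than quasi-polynomially many samples.

This paper gives a deterministic learner for the same model that uses
$$O\Big(\frac{q\,2^k}{\varepsilon}\Big(k^2\log\frac{2n}{k}+\log\frac1\delta\Big)\Big)$$
samples. The bound is optimal up to an absolute constant factor in all five parameters whenever $k\ge4$ and $n\ge C(k+\log(1/\varepsilon))$ for a constant $C$. For log-term DNF formulas it is polynomial. With the other parameters fixed, the running time is $O(n^k\log n)$. The learner also handles product distributions and smooth distributions.

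We show that time $n^{o(k)}$ would give an $n^{o(k)}$ algorithm for learning juntas, and that polynomial time for log-term DNF would break subexponential LWE. If the distribution is uniform and the hypothesis may have false positives with probability $\delta$, the exponent of $n$ drops to $O(\log k)$.

**Keywords:** algorithmic learning, positive samples, one-sided error, sample complexity, $k$-term DNF formulas

## 1 Introduction

A DNF formula describes a concept by a short list of cases, and new members of the concept are easy to generate from such a list. If the list is to be learned from observed members and then used for generation, three requirements arise. The learner sees only positive samples. Its hypothesis should be a DNF formula of the same size as the target. And the hypothesis should accept nothing outside the concept.

Valiant [21] met these requirements for single monomials. Natarajan [15] showed that for two or more terms they cannot be met under arbitrary distributions. This led to the study of *$q$-bounded* distributions, in which the probabilities of any two assignments differ by a factor of at most $q$. For these, Flammini, Marchetti-Spaccamela, and Kučera [7] learned 2-term DNF formulas from logarithmically many positive samples.

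Liśkiewicz, Lutter, and Reischuk [12] solved the problem for every fixed $k$, with the error measured relative to the weight of the target. Their main theorem uses
$$\varepsilon^{-1}q\,k\,2^{3k+1}\big((2n)^{k+1}+\ln(2/\delta)\big)+48\,\varepsilon^{-2}\ln\big(2^{k^2+2}/\delta\big)$$
samples, and their analysis gives running time $n^{2^k+O(k)}$. To our knowledge these have remained the best bounds in this model. The case $k=\log n$ was left open there, both for the number of samples and for the time.

### 1.1 Our Contribution

The main result (Theorem 1) improves the theorem of [12] in four ways.

- The dependence of the sample size on $n$ falls from $n^{k+1}$ to $\log n$.
- The factor $8^k$ becomes $2^k$, and the term with $\varepsilon^{-2}$ disappears.
- The exponent of $n$ in the running time falls from $2^k+O(k)$ to $k$.
- The ratio $q$ is needed only for assignments at Hamming distance at most $k$. This admits product distributions with constant biases, whose global ratio is exponential in $n$.

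Theorem 2 gives a matching lower bound on the sample size. In particular, for constant $q,\varepsilon,\delta$ with small $\varepsilon$ and $\delta$, polynomially many samples suffice if and only if $k=O(\log n)$. This answers the closing question of [12].

Theorem 3 gives conditional lower bounds on the time. Under a subexponential LWE assumption, log-term DNF formulas cannot be learned in polynomial time, although polynomially many samples suffice.

As in [12], these results concern learners that *never* produce a false positive. Theorem 4 treats the uniform distribution when this guarantee is required only with probability $1-\delta$. Table 1 compares the bounds.

| | distributions | no false positives | samples | time |
|---|---|---|---|---|
| [12] | $q$-bounded | always | $O(n^{k+1})$ | $n^{2^k+O(k)}$ |
| Theorem 1 | locally $q$-bounded | always | $O(\log n)$ | $O(n^k\log n)$ |
| Theorem 4 | uniform | with probability $1-\delta$ | at most the time | $n^{2\log k+O(1)}$ |

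*Table 1: Proper learning of $k$-term DNF formulas from positive samples. Only the dependence on $n$ is shown.*

### 1.2 Related Work

Like [12], we start from the $k$-CNF formula produced by Valiant's elimination algorithm [21]. It is the closure of the sample, the basic object in learning with one-sided error [15, 9]. The reason why few samples suffice goes back to the fact that $O(2^kk\log n)$ random strings show every pattern on every $k$ coordinates [10]. For linear $k$, an exponential lower bound follows from [8], as observed in [12].

Isolating one term by fixing fewer than $k$ variables, and inspecting the neighbors of an isolated point, are familiar from learning with queries [1, 4]. Maximal monomials of the closure were introduced in [12]. What is new here is a bound on the total weight of the terms that the closure fails to contain, a bounded search that recovers all other terms exactly, and a selection procedure that needs no gap between the sizes of the terms.

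Monotone formulas are learned from positive samples in [11, 17]. Sakai, Takimoto, and Maruoka [18] learn functions of constantly many terms under smooth distributions from labeled samples. De, Diakonikolas, and Servedio [6] learn a sampler with two-sided error from uniform satisfying assignments in time $n^{O(\log(k/\varepsilon))}$. Theorem 4 uses their method of generating terms. Its bound is worse than theirs for large $k$, but it is polynomial in $1/\varepsilon$, and the hypothesis is proper and one-sided.

Two recent papers study neighboring models. Chen, Pires, Pitassi, and Servedio [5] test DNF formulas with relative error using queries. Ben-David, Mansouri, Mehrotra, and Zampetakis [3] characterize distribution-free proper learning from positive samples when false positives are allowed.

Vardi [22] derives hardness of distribution-free junta learning from LWE. Our reduction rounds residues to a few bits as his does, and has the same quantitative shape, but it has to produce samples that look uniform. For this we hide a short linear dependency, an idea used by Applebaum, Barak, and Wigderson [2].

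Section 2 fixes the model and Section 3 presents the learner. Sections 4 to 6 analyze it. The lower bounds are in Section 7, and the faster learner for the uniform distribution is in Section 8.

## 2 Preliminaries and Definitions

Let $\mathcal X=\{0,1\}^n$ and $2\le k\le n$. We write $\log$ for the binary logarithm and identify a formula with its set of satisfying assignments. A monomial never contains complementary literals, so it is a nonempty subcube of $\mathcal X$. Two monomials *meet* if they have a common point. This happens exactly if neither contains the complement of a literal of the other.

A $k$-term DNF formula is a disjunction of at most $k$ monomials, its *terms*. A monomial $M\subseteq\varphi$ is an *implicant* of $\varphi$. It is a *prime* of $\varphi$ if no implicant strictly contains it.

The target $\varphi$ is always a satisfiable $k$-term DNF formula. For the upper bounds we fix a representation in which every term is a prime and no term is covered by the others. One obtains it by enlarging the terms and then deleting redundant ones. A point of $\varphi$ that lies in only one term is *private* to that term.

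**Definition 1.** A distribution $P$ on $\varphi$ is *locally $q$-bounded* if $P(x)\le q\,P(y)$ for all $x,y\in\varphi$ at Hamming distance at most $k$.

A $q$-bounded distribution conditioned on $\varphi$ is locally $q$-bounded. If a distribution is smooth, meaning that the probabilities of adjacent points differ by a factor of at most $\alpha$, then one can take $q=\alpha^k$. A product distribution with marginals in $[c,1-c]$ is smooth with $\alpha=(1-c)/c$.

**Definition 2.** An algorithm *learns without false positives* over a family of distributions if the following holds for every target $\varphi$ and every distribution $P$ on $\varphi$ from the family. Given independent samples from $P$, it always outputs a hypothesis $h\subseteq\varphi$, and $P(\varphi\setminus h)\le\varepsilon$ holds with probability at least $1-\delta$. It is *proper* if $h$ is a $k$-term DNF formula.

For $q$-bounded distributions this is the model of [12, Definition 3]. Samples are always counted with multiplicity.

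**Definition 3.** A *pattern* is a monomial with exactly $k$ literals. Given a sample sequence $S$, a *hole* is a pattern that contains no sample. The *closure* $\operatorname{cl}(S)$ is the set of points that lie in no hole. A monomial is *safe* if it meets no hole, and *unsafe* otherwise.

The number of patterns is $K=2^k\binom nk$, and $n\le K\le(2en/k)^k$. The next two lemmas are known, and we include their short proofs.

**Lemma 1.**

a) *If all samples lie in $\varphi$, then $\operatorname{cl}(S)\subseteq\varphi$.*

b) *A learner without false positives over a family that includes the uniform distributions outputs a subset of $\operatorname{cl}(S)$ on every input $S$.*

c) *For every term $T$ of $\varphi$, some pattern meets $T$ and no other term.*

*Proof.* a) Let $z\notin\varphi$. Choose in every term a literal that is false at $z$. Take the complements of these literals, and pad them with further literals true at $z$. The resulting pattern contains $z$ and is disjoint from $\varphi$, so it is a hole.

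b) The complement of a hole is a $k$-term DNF formula. Under the uniform distribution on this formula, $S$ has positive probability. Hence the output must avoid the hole.

c) Apply the construction in a) to a private point of $T$ and the remaining terms. □

**Lemma 2** ([13, 19]; compare [12, Lemma 7]). *A $k$-term DNF formula has at most $2^k-1$ primes.*

*Proof.* Let $M$ be a prime and $I$ a minimal set of terms covering $M$. We claim that $M$ consists of the literals that occur in $I$ while their complements do not. Then the nonempty set $I$ determines $M$.

Every term of $I$ meets $M$, so the complement of a literal of $M$ does not occur in $I$. The literal itself does occur, since otherwise it could be deleted from $M$. Conversely, let $\ell$ occur in $I$ while $\bar\ell$ does not, and suppose that $\ell$ is not in $M$. Then its variable is free in $M$. The terms of $I$ without $\ell$ cover $M\wedge\bar\ell$ and do not mention this variable. So they cover $M$, contradicting the minimality of $I$. □

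## 3 The Main Algorithm

By Lemma 1, safe monomials are implicants of the target, and they are the only monomials that a learner may use. The closure can have many maximal safe monomials, because holes cut the unsafe terms into fragments. The learner has to find the safe terms of $\varphi$ among these fragments.

It works in two phases, both on the same samples. The first phase builds a monomial from the neighborhood of each sample and repairs it by adding fewer than $k$ literals. The second phase selects at most $k$ of the resulting *candidates*. We write $x^{(i)}$ for $x$ with bit $i$ flipped.

> **Algorithm 1:** `Learn-DNF`$(k,S)$
>
> 1. Compute the list of holes of $S$ and set $\mathcal M\leftarrow\emptyset$.
> 2. For every sample $x$:
>    - let $M_x$ be the monomial that fixes bit $i$ to $x_i$ exactly if $x^{(i)}\notin\operatorname{cl}(S)$;
>    - set $\mathcal M\leftarrow\mathcal M\,\cup$ `Repair`$(M_x,x,k-1)$.
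> 3. Return the disjunction of the monomials in `Select`$(\mathcal M,S)$.

The parameters $q,\varepsilon,\delta$ affect only the length of $S$.

**Theorem 1.** *Let $2\le k\le n$, $q\ge1$ and $0<\varepsilon,\delta<1$. Given*
$$N=\Big\lceil\frac{16\,q\,2^k}{\varepsilon}\Big(k^2\ln\frac{2en}{k}+\ln\frac3\delta\Big)\Big\rceil$$
*positive samples, the deterministic algorithm* `Learn-DNF` *properly learns $k$-term DNF formulas without false positives over locally $q$-bounded distributions. Its running time is*
$$O\big(k\,(2en)^kN\big)+2^{O(k^2)}\,nN^2 .$$

For $k=O(\log n)$ the sample size is polynomial in $n$, $q$, $1/\varepsilon$ and $\log(1/\delta)$. This includes smooth distributions with constant $\alpha$, since $\alpha^k$ is then polynomial in $n$.

The two subroutines are treated in Sections 4 and 5. Their analysis holds for every sequence of $N$ points of $\varphi$. Probability enters only in Section 6.

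## 4 Generating Candidate Monomials

> **Algorithm 2:** `Repair`$(M,x,j)$
>
> 1. If $M$ is safe, pass once through its literals, delete each one whose deletion keeps the current monomial safe, and return the set containing the result.
> 2. If $j=0$, return $\emptyset$.
> 3. Choose a hole $Q$ that meets $M$.
> 4. Return the union of `Repair`$(M\wedge\ell,x,j-1)$ over all literals $\ell$ that are true at $x$ and whose complement occurs in $Q$.

**Proposition 1.** *The set $\mathcal M$ consists of at most $Nk^{k-1}$ inclusion-maximal safe monomials and contains every safe term of $\varphi$. It is computed in time $O(k(2en)^kN)$.*

The key observation is that the safety of a term already guarantees a good starting point for it.

**Lemma 3.** *For every safe term $T$ there is a sample $x\in T$ such that $M_x$ arises from $T$ by deleting at most $k-1$ literals.*

*Proof.* The pattern of Lemma 1c) meets $T$, so it is not a hole. A sample $x$ in it is private to $T$.

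If variable $i$ is free in $T$, then $x^{(i)}\in T\subseteq\operatorname{cl}(S)$. So every literal of $M_x$ belongs to $T$.

If variable $i$ is fixed in $T$ but free in $M_x$, then $x^{(i)}\in\operatorname{cl}(S)\setminus T$. Thus $x^{(i)}$ lies in another term. A subcube that contains two neighbors of $x$ also contains $x$. Hence each of the other terms accounts for at most one such $i$. □

*Proof (Proposition 1).* Let $T$ and $x$ be as in Lemma 3. Consider a call `Repair`$(M,x,j)$ in which $M$ arises from $T$ by deleting at most $j$ literals. The initial call is of this kind.

If $M$ is safe, then $T\subseteq M\subseteq\varphi$. Since $T$ is prime, $M=T$ and step 1 returns $T$. Otherwise $M\ne T$, so $j\ge1$. The hole $Q$ does not meet $T$, so $T$ has a literal $\ell$ whose complement occurs in $Q$. This literal is true at $x$. It is not in $M$, because $M$ meets $Q$. So the call for $M\wedge\ell$ is again of the stated kind, and by induction $T$ is returned.

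Subcubes of safe monomials are safe. A literal that cannot be deleted at some moment of step 1 therefore cannot be deleted later. So every returned monomial is maximal.

Each recursion tree has degree at most $k$ and depth at most $k-1$. It has at most $k^{k-1}$ leaves and at most $2k^{k-1}$ nodes. The holes are found in time $O(kKN)$, and we index them by the variables they mention. One scan of the holes takes time $O(kK)$ and suffices to compute $M_x$ or to test safety. To test the deletion of a literal from a safe monomial, only holes mentioning its variable need to be scanned. So step 1 takes time $O(k^2K)$. The total is $O(k^{k+1}KN)=O(k(2en)^kN)$. □

## 5 Selecting k Monomials

Trying all $k$-subsets of $\mathcal M$ could cost $N^k$ steps, which would put $k$ into the exponents of $q$ and $1/\varepsilon$. We use a search tree whose size depends only on $k$.

For $W\subseteq\mathcal M$, the *gain* of a candidate is the number of samples that it contains and that lie in no member of $W$. Let $\operatorname{Top}(W)$ consist of $2^k$ candidates of largest gain in $\mathcal M\setminus W$, or of all of $\mathcal M\setminus W$ if there are fewer.

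> **Algorithm 3:** `Select`$(\mathcal M,S)$
>
> 1. Build the tree with root $\emptyset$ in which a node $W$ with $|W|<2k-1$ has the children $W\cup\{M\}$ for $M\in\operatorname{Top}(W)$.
> 2. Among all sets of at most $k$ candidates that are contained in some node, return one that covers the most samples.

**Proposition 2.** *Suppose that every union of at most $k$ unsafe primes of $\varphi$ contains at most $b$ samples. Then the primes of $\varphi$ in the output of* `Select` *cover all but at most $4b$ samples. On every input,* `Select` *runs in time $2^{O(k^2)}nN^2$.*

Both of the following lemmas use the hypothesis of the proposition. Call a candidate *spurious* if it is not a prime of $\varphi$.

**Lemma 4.** *Any $k$ or fewer spurious candidates together contain at most $b$ samples.*

*Proof.* A spurious candidate is an implicant, so it is strictly contained in a prime. That prime is unsafe because the candidate is maximal. □

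**Lemma 5.** *Some node contains a set of at most $k$ candidates that misses at most $3b$ samples.*

*Proof.* Let $\mathcal T\subseteq\mathcal M$ be the set of safe terms. Walk down from the root, applying at a node $W$ the first of the following rules that fits.

1. If $\mathcal T\subseteq W$, stop.
2. If $\operatorname{Top}(W)$ contains a member of $\mathcal T$, add it.
3. Otherwise $\operatorname{Top}(W)$ omits a member of $\mathcal T\setminus W$, so it has exactly $2^k$ elements. By Lemma 2 one of them, say $M$, is spurious. If the gain of $M$ exceeds $b/k$, add $M$. If not, stop.

By Lemma 4, rule 3 adds at most $k-1$ candidates. Rule 2 adds at most $k$. If the walk reaches depth $2k-1$, it has therefore added $k$ safe terms, and rule 1 stops it. So the walk ends at a node $W$ of the tree.

At this node every term in $\mathcal T\setminus W$ has gain at most $b/k$. Indeed, either there is no such term, or it lies outside $\operatorname{Top}(W)$ and its gain is at most that of $M$.

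A sample missed by $W\cap\mathcal T$ lies in an unsafe term, or lies in a spurious member of $W$, or counts towards the gain of a term in $\mathcal T\setminus W$. Each of the three cases accounts for at most $b$ samples. □

*Proof (Proposition 2).* By Lemma 5 the output misses at most $3b$ samples. By Lemma 4, discarding its spurious members loses at most $b$ more.

The tree has at most $2^{2k^2}$ nodes, each with fewer than $4^k$ subsets. Since $|\mathcal M|\le Nk^{k-1}$, each node can be processed in time $2^{O(k^2)}nN^2$. □

## 6 The Complexity and Correctness of `Learn-DNF`

It remains to bound the weight of the unsafe primes. Bounding them one at a time would lose a factor $k$ in front of $\log(1/\delta)$, so we treat them together.

**Lemma 6.** *Let $P$ be locally $q$-bounded and let $Q_1,\dots,Q_s$ be patterns. Let $U$ be a union of implicants of $\varphi$, each of which meets some $Q_j$. Then*
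$$P(U)\le q\,2^k\,P(Q_1\cup\dots\cup Q_s).$$

*Proof.* Assign each implicant to the first pattern that it meets, and let $U_j$ be the union of those assigned to $Q_j$. Then $U_j$ is disjoint from $Q_1,\dots,Q_{j-1}$. So the sets $U_j\cap Q_j$ are pairwise disjoint.

Let $\pi_j$ overwrite the $k$ variables of $Q_j$ with the values that $Q_j$ prescribes. If a monomial $M$ meets $Q_j$, then $\pi_j(M)\subseteq M\cap Q_j$. Hence $\pi_j$ maps $U_j$ into $U_j\cap Q_j\subseteq\varphi$. It changes at most $k$ bits, and every point has at most $2^k$ preimages. Therefore $P(U_j)\le q2^kP(U_j\cap Q_j)$. Summing over $j$ proves the lemma. □

*Proof (Theorem 1).* The output is a disjunction of at most $k$ safe monomials. So it is proper, and by Lemma 1a) it never has false positives. The time bound follows from Propositions 1 and 2.

Put $\beta=\varepsilon/16$ and $L=k^2\ln(2en/k)+\ln(3/\delta)$. Then $\beta N\ge q2^kL\ge4L$. Let $\mathcal U$ be the family of unions of at most $k$ primes of $\varphi$. It does not depend on the samples, and $|\mathcal U|\le2^{k^2}$ by Lemma 2. Consider three events.

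- **(E1)** Every union of $k$ patterns, not necessarily distinct, with weight above $\beta/(q2^k)$ contains a sample.
- **(E2)** Every $U\in\mathcal U$ with $P(U)\le\beta$ contains at most $2\beta N$ samples.
- **(E3)** Every $U\in\mathcal U$ with $P(\varphi\setminus U)>\varepsilon$ misses more than $\varepsilon N/2$ samples.

The first fails with probability at most $K^ke^{-L}\le\delta/3$. By the Chernoff bounds, the others fail with probability at most $2^{k^2}e^{-\beta N/3}$ and $2^{k^2}e^{-\varepsilon N/8}$. Both are at most $2^{k^2}e^{-L}\le\delta/3$.

Suppose that all three events hold. Given at most $k$ unsafe primes, choose for each a hole that meets it. By (E1) these holes together have weight at most $\beta/(q2^k)$. By Lemma 6 the primes together have weight at most $\beta$. By (E2), the hypothesis of Proposition 2 thus holds with $b=2\beta N$.

So the primes in the output miss at most $8\beta N=\varepsilon N/2$ samples. By (E3) they have error at most $\varepsilon$, and hence so does the whole output. □

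## 7 Lower Bounds

### 7.1 The Number of Samples

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $k\ge4$, $q\ge1$, $\varepsilon\le1/40$, $\delta\le1/2$ and $n\ge C(k+\log(1/\varepsilon))$. Consider a possibly randomized learner for $k$-term DNF formulas without false positives that uses at most $N$ samples.*

a) *If it is proper and works over $q$-bounded distributions, then*
$$N\ge c\,\frac{q\,2^k}{\varepsilon}\Big(k^2\ln\frac nk+\ln\frac1\delta\Big).$$

b) *If it works over the uniform distribution, with any hypothesis space, then $N\ge c\,\varepsilon^{-1}2^kk^2\ln(n/k)$.*

We first show, by the second moment method, that a small random sample leaves holes.

**Lemma 7.** *There is a constant $\rho_0$ with the following property. Let $r\ge1$, $\rho=n'/r\ge\rho_0$ and $z\in\{0,1\}^{n'}$. Draw $m\le m_0:=2^rr\ln(\rho)/32$ independent uniform points of $\{0,1\}^{n'}$. With probability at least $0.99$, some monomial with $r$ literals contains $z$ and none of these points.*

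*Proof.* Let $Z$ count such monomials. If two monomials with $r$ literals contain $z$ and share $j$ literals, a random point avoids both with probability
$$1-2^{1-r}+2^{j-2r}\le(1-2^{-r})^2\big(1+4(2^j-1)4^{-r}\big).$$
Let $J$ be the size of the intersection of two independent uniform $r$-subsets of the variables. Chebyshev's inequality gives
$$\Pr[Z=0]\le\frac{\mathbb E Z^2}{(\mathbb EZ)^2}-1\le\mathbb E\Big[\rho^{(r/8)(2^J-1)2^{-r}}-1\Big].$$
We have $\Pr[J\ge j]\le\binom rj\rho^{-j}$. The value $J=0$ contributes nothing. The range $J>r/2$ contributes at most $(2\rho^{-3/8})^r$. The range $1\le J\le r/2$ contributes at most
$$\min\{1,r/\rho\}\,\big(\rho^{\,r2^{-r/2}/8}-1\big).$$
For $r\le\sqrt\rho$ this is at most $\rho^{-1/4}$, since $r2^{-r/2}\le2$. For $r>\sqrt\rho$ it is at most $\exp(r2^{-r/2}\ln(r)/4)-1$. So the total tends to $0$ as $\rho\to\infty$, uniformly in $r$. □

*Proof (Theorem 2).* Put $t=k-1$ and $r=k-3$. Let $a\ge0$ be the largest integer with $t/(2^a+t)\ge20\varepsilon$, and put $\mu=1/(2^a+t)$. Then $20\varepsilon\le t\mu<40\varepsilon$ and $a\le\log(k/\varepsilon)$.

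Name the variables $y_1,\dots,y_t$, $u_1,\dots,u_a$, $w_1,w_2$ and $v_1,\dots,v_{n'}$. For large $C$ we have $n'\ge n/2$ and $\rho=n'/r\ge\max\{\rho_0,\sqrt{n/k}\}$. The target consists of the $k$ disjoint terms
$$T_0=\bigwedge_j\bar y_j,\qquad T_i=y_i\wedge\bigwedge_{j\ne i}\bar y_j\wedge\bigwedge_j\bar u_j\quad(1\le i\le t).$$
Give a point of $\mathcal X$ weight $1$ if $w_1=w_2=0$, and weight $q$ otherwise. After normalizing and conditioning on $\varphi$, we get $P(T_i)=\mu$ for $i\ge1$. The set $B_i=T_i\wedge\bar w_1\wedge\bar w_2$ has weight $\mu/(3q+1)$.

Call $i\ge1$ *blocked* if there is a hole $y_i\wedge\bar w_1\wedge\bar w_2\wedge V$, where $V$ consists of $r$ literals in the $v$-variables.

**Fact 1.** *If at least $5t/6$ indices are blocked, every $k$-term DNF formula $h\subseteq\operatorname{cl}(S)$ has error above $\varepsilon$.*

To see this, note that a term of $h$ meets at most one of $T_1,\dots,T_t$. Otherwise it would contain a point with two $y$-variables equal to $1$. So at most $k/2\le2t/3$ of these $T_i$ are met by two or more terms of $h$. At least $t/6$ blocked ones are met by at most one term.

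A safe monomial that meets a blocked $T_i$ must contradict the hole, and it does not contain $\bar y_i$. So it contains $w_1$, $w_2$ or a $v$-literal. It then misses a fraction of at least $\min\{1/2,(q+1)/(3q+1)\}\ge1/3$ of the weight of $T_i$. The error of $h$ is thus at least $t\mu/18>\varepsilon$, which proves Fact 1.

By Lemma 1b), Fact 1 applies to the output of a proper learner. Suppose that $N\mu/(3q+1)\le m_0/100$. By Markov's inequality, $B_i$ receives more than $m_0$ samples with probability at most $0.01$. The samples in $B_i$ are the only ones satisfying $y_i\wedge\bar w_1\wedge\bar w_2$, and their $v$-parts are independent and uniform. By Lemma 7, $i$ is blocked with probability at least $0.98$. So more than $t/6$ indices are unblocked with probability at most $0.12$, and the learner fails with probability at least $0.88>\delta$. Hence
$$N>\frac{(3q+1)\,m_0}{100\,\mu}=\Omega\Big(\frac{q\,2^kk^2\ln(n/k)}{\varepsilon}\Big).$$

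Next, the set $(B_1\cup\dots\cup B_t)\wedge\bar v_1\wedge\dots\wedge\bar v_r$ has weight $\theta=t\mu/((3q+1)2^r)\le1/8$. If it receives no sample, all indices are blocked. So $\delta\ge(1-\theta)^N\ge e^{-2\theta N}$, which gives $N=\Omega(q2^k\varepsilon^{-1}\ln(1/\delta))$. The two bounds together prove a).

For b) take $q=1$ and suppose that $N\mu/4\le m_0/100$. Fix $x\in T_i$ with $i\ge1$. Repeat the argument above with the $w$-literals of $x$ in place of $\bar w_1,\bar w_2$, and with the $v$-part of $x$ as $z$. It gives $\Pr[x\in\operatorname{cl}(S)]\le0.02$. So with probability at least $0.96$, the closure contains at most half of $T_1\cup\dots\cup T_t$. By Lemma 1b) the error is then at least $t\mu/2>\varepsilon$. Hence $N>m_0/(25\mu)$, which proves b). □

### 7.2 Infeasibility for Log-term DNF Formulas

A *$j$-junta* is a Boolean function that depends on at most $j$ variables. The known algorithms for learning $j$-juntas from uniform labeled examples take time $n^{\Omega(j)}$ [14, 20].

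In the decision version of *learning with errors* (LWE) [16], an algorithm may draw independent pairs $(a,y)\in\mathbb Z_p^d\times\mathbb Z_p$ with $a$ uniform. It must decide whether $y$ is uniform and independent of $a$, or $y=\langle a,\sigma\rangle+e$ for a fixed uniform secret $\sigma$ and independent noise $e\sim\chi$.

We take $p$ to be a power of two with $32d\le p\le d^{O(1)}$, and $\chi$ to be efficiently samplable with $|e|\le p/(32d)$. An example is $p=\Theta(d^4)$ with Gaussian noise of width $d$, cut off at $d^2$. The cutoff changes a draw with probability $e^{-\Omega(d^2)}$. For such parameters it is commonly assumed that time $2^{o(d)}$ does not suffice. See [22] for a discussion of assumptions of this kind.

**Theorem 3.** *Suppose that an algorithm learns $k$-term DNF formulas on $n$ variables without false positives over the uniform distribution, with $\varepsilon=\delta=1/4$. Suppose that it outputs a Boolean circuit within a given time bound $t\ge n$.*

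a) *Then $(k-1)$-juntas on $n-1$ variables can be learned exactly from uniform labeled examples, with probability $2/3$, in time $\operatorname{poly}(t,2^k)$.*

b) *If the algorithm works for $k=\lfloor\log n\rfloor$ and all large $n$ in time $t(n)$, then LWE in dimension $d$ can be decided in time $\operatorname{poly}(t(n))$ for some $n=2^{\Theta(\sqrt d\log d)}$.*

By b), a polynomial-time learner for log-term DNF would decide LWE in time $2^{O(\sqrt d\log d)}$. A learner with time $n^{o(\log n/(\log\log n)^2)}$ would decide it in time $2^{o(d)}$. For comparison, Theorem 1 takes time $n^{O(\log n)}$.

*Proof.* Define a test on sequences $S$ of $t$ points. Run the learner, estimate the density of its output from constantly many random points, and accept if the estimate exceeds $5/8$. A uniform sequence is a sample for the target $\mathcal X$, so we can make it accepted with probability at least $2/3$. By Lemma 1b), every $S$ with $|\operatorname{cl}(S)|\le2^{n-1}$ is accepted with probability at most $1/10$.

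a) Let $f$ be a nonconstant $(k-1)$-junta. Each label has probability at least $2^{-k}$. By rejection sampling we obtain points $(x,f(x))\in\mathcal X$ whose label is uniform and whose $x$ is uniform given the label. Every point outside the graph of $f$ lies in a hole. So these sequences are accepted with probability at most $1/10$.

Let $H_i$ be the distribution obtained by replacing the first $i$ bits of every point with fresh random bits. Then $H_{n-1}$ is uniform. So for some $i$ the acceptance probabilities of $H_{i-1}$ and $H_i$ differ by at least $1/(2n)$. If variable $i$ is irrelevant, then $H_{i-1}=H_i$. Estimating all acceptance probabilities within $1/(10n)$ therefore finds a relevant variable.

As in [14], this suffices. Filter the examples by the value of that variable, replace it with a fresh random bit, and recurse until the restriction is constant. The recursion has fewer than $2^k$ nodes, and both filtering and testing constancy cost a factor $2^{O(k)}$.

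b) For a large constant $C$ put
$$k=\lceil C\sqrt d\log d\rceil,\quad n=2^k,\quad w=\Big\lfloor\frac{k}{4\log k}\Big\rfloor,\quad s=\lceil\log(16w)\rceil,\quad m=\lfloor n/s\rfloor.$$
For large $d$ we have $w\le d$, $2ws\le k$ and $\binom mw\ge2^{wk/2}>p^d$. The number $\Delta=p/2^s$ is an integer, and it bounds the noise.

Encode $y\in\mathbb Z_p^m$ as a point of $\mathcal X$ by writing down the $s$-bit numbers $z_i=\lfloor y_i/\Delta\rfloor$ and padding with random bits. A uniform $y$ gives a uniform point.

Now fix any $A\in\mathbb Z_p^{m\times d}$. By the pigeonhole principle, two distinct sets of $w$ rows have the same sum. So there is a nonzero $c\in\{-1,0,1\}^m$ with at most $2w$ nonzero entries and $c^{\mathsf T}A=0$. Let $y=A\sigma+e$, and write $y_i=\Delta z_i+u_i$ with $0\le u_i<\Delta$. Then
$$\Delta\sum_ic_iz_i\equiv\sum_ic_i(e_i-u_i)\pmod p,$$
and the right side has absolute value below $4w\Delta$. Hence $\sum_ic_iz_i\bmod2^s$ lies in a fixed set of fewer than $8w\le2^{s-1}$ residues, whatever $\sigma$ and $e$ are.

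This condition involves at most $k$ bits and holds for at most half of $\mathcal X$. So a sequence of such encodings, all with the same $A$, has a closure of size at most $2^{n-1}$.

Finally, take $m$ pairs from the LWE instance, forming $(A,y)$, and choose $j\in\{1,\dots,t\}$ uniformly. Give the test the encodings of $j-1$ vectors $A\sigma'+e'$ with fresh $\sigma'$ and $e'$, then that of $y$, and then $t-j$ uniform points. By telescoping, the acceptance probabilities in the two cases of LWE differ by at least $1/(2t)$.

Using fresh pairs and adding $A\sigma''$ to $y$, for a fresh uniform $\sigma''$, makes repetitions independent. The acceptance probability of the uniform case can be estimated by simulation. So $O(t^2)$ repetitions decide the instance. □

## 8 A Faster Learner for the Uniform Distribution

The proof of Theorem 3 uses the requirement that the hypothesis has no false positives on *every* sample sequence. If this is required only with high probability, the exponent can be reduced much further.

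**Theorem 4.** *There is an algorithm that, given uniform satisfying assignments of a $k$-term DNF formula $\varphi$, outputs a $k$-term DNF formula $h$ such that with probability at least $1-\delta$ both $h\subseteq\varphi$ and $|\varphi\setminus h|\le\varepsilon|\varphi|$. Its running time is*
$$2^{O(k^2)}\;n^{2\log k+O(1)}\;\varepsilon^{-2}\,\log^{O(1)}\!\frac{2}{\varepsilon\delta}.$$

Every $\lfloor\log k\rfloor$-junta is a $k$-term DNF formula, so an exponent $o(\log k)$ would again improve junta learning.

In this section $P$ is uniform on $\varphi$, and $P_M$ denotes $P$ conditioned on a monomial $M$. Put $s=\lceil\log k\rceil+1$. For a monomial $Q$ with $j\le s$ literals on variables that are free in $M$, call $P_M(Q)-2^{-j}$ an *excess* of $M$.

**Lemma 8.** *Let $M$ intersect $\varphi$. If $M\subseteq\varphi$, all excesses of $M$ are $0$. Otherwise some excess is at least $2^{-k-s}$.*

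*Proof.* In the first case $P_M$ is uniform on $M$. In the second, the pattern constructed in Lemma 1a) for a point of $M\setminus\varphi$ shows that $\varphi$ has density at most $1-2^{-k}$ in $M$.

Choose a term $T$ with $P_M(T)\ge1/k$, and let $j$ be the number of its literals on variables free in $M$. If $j\le s$, let $Q$ consist of these literals. Then $M\wedge Q\subseteq\varphi$, so $P_M(Q)\ge2^{-j}(1+2^{-k})$. If $j>s$, let $Q$ consist of $s$ of them. Then $P_M(Q)\ge1/k\ge2\cdot2^{-s}$. □

**Lemma 9.** *For $\tau,\eta\in(0,1/2)$ there is a test that takes a monomial $M$ and runs in time $2^{O(k)}n^{s+O(1)}\tau^{-1}\log(1/\eta)$. With probability at least $1-\eta$, it rejects if $M$ is not a prime, and accepts if $M$ is a prime with $P(M)\ge\tau$.*

*Proof.* Draw $2^{O(k)}\tau^{-1}\log(n/\eta)$ fresh samples, and reject if less than a fraction $\tau/2$ of them lie in $M$. If $P(M)\ge\tau$, this happens with probability at most $\eta/2$.

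Otherwise estimate all excesses of $M$ and of the monomials obtained from $M$ by deleting one literal. Each of these monomials contains all samples that lie in $M$. By Hoeffding's inequality, all of the at most $(n+1)(2n+1)^s$ estimates are correct within $2^{-k-s}/3$, except with probability $\eta/2$. Lemma 8 then tells which of these monomials are implicants. Accept if $M$ is the only one. □

*Proof (Theorem 4).* Call a term *heavy* if its weight is at least $\varepsilon/(4k)$. Put $\tau=\varepsilon/(4k2^k)$ and $r=\lceil\log n\rceil+2$. The parameter $\eta$ is fixed below.

Draw $\lceil\tau^{-1}\ln(1/\eta)\rceil$ samples, called *anchors*. By Lemma 1c), the private points of a heavy term have weight at least $\tau$. So each heavy term has a private anchor, except with probability $\eta$. For every anchor $x$ run the following procedure, starting with the empty conjunction $R=\mathcal X$. Abort if $2^k$ distinct monomials have been accepted in total.

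> **Algorithm 4:** `Explore`$(x,R)$
>
> 1. Repeat $\lceil2k^r\ln(1/\eta)\rceil$ times:
>    - draw $r$ samples from $P_R$ by rejection, abandoning this call if $\lceil\tau^{-1}\ln(1/\eta)\rceil$ consecutive draws miss $R$;
>    - form the conjunction of all literals that are true on all $r$ samples;
>    - apply Lemma 9 to every monomial obtained from it by deleting a subset of the literals of $R$.
> 2. If $R$ has fewer than $k-1$ literals, do the following for each distinct $M$ accepted in step 1 with $x\notin M$. Choose a literal $\ell$ true at $x$ whose complement occurs in $M$, and call `Explore`$(x,R\wedge\ell)$.

Every tested monomial meets $R$, so $\ell$ is not already in $R$. There are thus at most $2^{k^2}$ calls per anchor. If all tests behave as in Lemma 9, only primes are accepted, and by Lemma 2 the algorithm does not abort.

Let $T$ be a heavy term with private anchor $x$. Consider a call for $x$ in which $R$ has $j\le k-1$ literals and is disjoint from at least $j$ terms. The initial call is of this kind. Since $x\in T\cap R$, we have $P(T\cap R)\ge\tau$. Let $T'$ be a term maximizing $P(T'\cap R)$. Then $P(R)\ge\tau$, $P(T')\ge\tau$ and $P_R(T')\ge1/k$.

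We now use the argument of [6]. With probability at least $k^{-r}$, all $r$ samples of a round lie in $T'$. Given this, a variable that is free in $T'\wedge R$ is constant on them with probability $2^{1-r}\le1/(2n)$. So with probability at least $k^{-r}/2$ the round forms $T'\wedge R$ and tests $T'$. Except with probability $\eta$, some round does so, and a correct test accepts $T'$.

If $T'\ne T$, then $x\notin T'$. Moreover $j<k-1$, since $R$ meets two terms. Step 2 then makes a call whose monomial is also disjoint from $T'$, and this call is again of the stated kind. Hence $T$ is eventually accepted.

The argument relies on the choice of anchors, the rejection sampling, the tests, and one successful round in each call considered. Since $k^r\le k^3n^{\log k}$, these are at most $B\ln^2(1/\eta)$ events, where $B=2^{O(k^2)}n^{\log k+O(1)}/\varepsilon$. Each uses fresh samples and fails with probability at most $\eta$. Choose $\eta$ as a sufficiently small constant times $(\delta/B)^2$. Then with probability at least $1-\delta/2$, the accepted monomials are primes and include all heavy terms.

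Finally draw $O((k^2+\log(1/\delta))/\varepsilon)$ fresh samples, and output at most $k$ accepted monomials that cover the most of them. The heavy terms miss weight at most $\varepsilon/4$. By the Chernoff bounds, except with probability $\delta/2$, they miss at most a fraction $\varepsilon/2$ of these samples and (E3) holds. The output then has error at most $\varepsilon$. Multiplying the number of tests by the time in Lemma 9 gives the stated bound. □

## 9 Conclusions

In the parameter range of Theorem 2, proper learning of $k$-term DNF formulas from positive samples without false positives has sample complexity
$$\Theta\big(q\,2^k\,\varepsilon^{-1}\,(k^2\log(n/k)+\log(1/\delta))\big).$$
For log-term DNF formulas, polynomially many samples and time $n^{O(\log n)}$ suffice. If LWE cannot be decided in time $2^{o(d)}$, this exponent is optimal up to a factor $O((\log\log n)^2)$.

Both of our time bounds contain a factor $2^{O(k^2)}$. Replacing it by $2^{O(k\log k)}$ in Theorem 4 would give time $n^{O(\log\log n)}$ for log-term DNF formulas in the relaxed model. We leave this open.
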